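# The Limits of Geometric Separation on a Pixel Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho and Kutyniok proved that $\ell_1$ minimization of wavelet and shearlet analysis coefficients separates points from curves at fine scales. We determine how much of this survives when the image is first sampled, with a fixed oversampling factor, by square pixels or by a smooth kernel such as a Gaussian. We keep orthonormal Meyer wavelets, allow any Parseval frame as the second system, and put a weight on its $\ell_1$ norm. Suppose that at scale $2^{-j}$ this norm is at most $2^{(1-g+o(1))j}$ on unsampled curves with uniform $C^2$ bounds; wavelets have $g=0$ and shearlets have $g=1/4$. We prove that separation of sampled data requires a weight between $2^{(g-1/2-o(1))j}$ and $2^{(-g+o(1))j}$. For smooth kernels, both exponents are sharp for every $0\le g<1/4$. For curvelets and band-limited shearlets, no sequence of weights works. In their unweighted problem, for almost every unit circle, the squared error is asymptotically at least the entire aliased energy of the circle.

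## 1. Introduction

An astronomer who wants separate maps of stars and filaments starts from an array of detector readings. The theorems which explain why such maps can be extracted start from a distribution on $\mathbb R^2$. One might expect the difference to disappear as the resolution increases. We show that it persists at every scale within a fixed number of octaves of the pixel size, and that it changes which dictionaries can be used.

### 1.1 Sparsity and Aliasing

Near a point of a smooth curve, the high frequencies of the curve point in the normal direction. Curvelets and shearlets exploit this, since each of their elements is elongated perpendicular to its frequency.

Sampling adds *aliases*: copies of the curve whose frequencies have been translated while their positions stay fixed. An element with the frequency of an alias typically crosses the curve instead of following it. Its elongation then makes the representation more expensive. One can compensate by lowering the weight on the directional frame, but with too low a weight that frame also absorbs the points. We quantify both effects for arbitrary Parseval frames.

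### 1.2 Minimum $\ell_1$ Decomposition in the Continuum

Following the experiments of Starck, Elad and Donoho [16], Donoho and Kutyniok [6, 7] proved asymptotic separation for wavelet-curvelet and wavelet-shearlet dictionaries. Their tools were cluster coherence and sparsity equivalence [11]. Later work treats thresholding [12], three dimensions [9], and $\alpha$-shearlets [4]. All these theorems concern unsampled data. The noise estimate in [7] allows perturbations with curvelet $\ell_1$ norm $o(2^{j/2})$, which excludes aliases.

One reason given in [6] for using shearlets is their compatibility with the digital setting, and a digital algorithm was developed in [13]. Aliasing is known to hamper curvelet interpolation of seismic data [10], and experiments in [1] find only a modest advantage for shearlets in Fourier sampling. We know of no earlier lower bound for geometric separation of sampled data.

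### 1.3 A Sampled Separation Problem

We use the model of [6]:
$$f=\mathcal P+\mathcal C,\qquad \mathcal P=\sum_{i=1}^P|x-x_i|^{-3/2},\qquad \mathcal C=\int_0^1\delta_{\tau(t)}\,dt,$$
where $\tau$ is a smooth closed curve with $\tau'\neq0$. Write
$$n=2^j,\qquad N=\sqrt n,\qquad \mathrm e(t)=e^{2\pi it},\qquad \langle x\rangle=1+|x|,$$
and $\hat f(\xi)=\int f(x)\mathrm e(-x\cdot\xi)\,dx$.

The subbands are $f_j=F_j*f$, where $\hat F_j(\xi)=F(\xi/n)$. Here $F\in C_c^\infty(\mathbb R^2\setminus\{0\})$ is real and even, and $\sum_{j\in\mathbb Z}F(2^{-j}\xi)^2=1$ for $\xi\ne0$.

Fix an integer $q$ with $\operatorname{supp}F\subset(-q/2,q/2)^2$, and let the pixel size be $h=1/(qn)$. Thus subband $j$ lies below the Nyquist frequency, by as large a fixed factor as one likes. The *pixel kernel* $\kappa$ is one of the following:

- the indicator function of $[-\frac12,\frac12)^2$;
- a Schwartz function of integral one whose Fourier transform vanishes on no open set, for example a Gaussian.

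With $\kappa_h=h^{-2}\kappa(\cdot/h)$, the subband computed from the pixel values is
$$\tilde f_j=h^2\sum_{k\in\mathbb Z^2}(f*\kappa_h)(hk)\,F_j(\cdot-hk)=\tilde{\mathcal P}_j+\tilde{\mathcal C}_j .$$
Poisson summation gives
$$\widehat{\tilde f_j}(n\eta)=\sum_{m\in\mathbb Z^2}b_m(\eta)\,\hat f\big(n(\eta+qm)\big),\qquad b_m(\eta)=F(\eta)\,\hat\kappa(\eta/q+m).\tag{1}$$
The terms with $m\ne0$ are the aliases. We use (1) for points and circles, and for general curves only when $\kappa$ is Schwartz. In these cases $f*\kappa_h$ is continuous and has an integrable Fourier transform.

Let $\Psi$ be the orthonormal basis of smooth separable Meyer wavelets. We take the filters to be matched to it, in the sense that $F\hat\psi\not\equiv0$ for some generator $\psi$, and put $\psi_{j,k}=n\psi(n\cdot-k)$. Given a Parseval frame $\Phi$ of $L^2(\mathbb R^2)$ and weights $\lambda_j>0$, consider
$$\text{(SEP)}\qquad (W_j,S_j)\in\operatorname{argmin}\ \|\Psi^TW\|_1+\lambda_j\|\Phi^TS\|_1\quad\text{subject to } W+S=\tilde f_j .$$
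Minimizers exist by coercivity and weak lower semicontinuity. All our statements hold for every choice of them.

The components $\mathcal P_j$ and $\mathcal C_j$ have norms of order $N$, so we measure the error by
$$E_j=N^{-1}\|W_j-\tilde{\mathcal P}_j\|_2=N^{-1}\|S_j-\tilde{\mathcal C}_j\|_2 .$$
We say that (SEP) *separates sampled data* if $E_j\to0$ for all $\mathcal P$ and $\mathcal C$. The wavelet-shearlet theorem of [6] is the corresponding assertion for the unsampled subbands $f_j$, with $\lambda_j=1$.

### 1.4 Geometric Frames and Their Gain

Let $\Gamma_B$ be the class of smooth closed curves with $|\tau'|\ge1$ and $|\tau''|\le B$.

**Definition 1.** A Parseval frame $\Phi$ has *gain* $g$ if, for all $B$ and $\varepsilon>0$,
$$\sup_{\tau\in\Gamma_B}\|\Phi^T\mathcal C_j\|_1=O(n^{1-g+\varepsilon}).$$

This condition concerns only unsampled curves, and it imposes no structure on the frame elements. Wavelets have gain $0$. Our other examples are wave packets in the spirit of Demanet and Ying [3].

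**Definition 2.** Let $0\le a\le1/2$. A Parseval frame has *type* $a$ if, apart from elements with spectrum in a fixed bounded set, it consists of functions $\phi_{Q,k}$, $Q\in\bigcup_j\mathcal Q_j$, with the following properties, uniformly in $j$.

1. Each $Q\in\mathcal Q_j$ is a rectangle in $\{|\xi|\asymp n\}$. It has length $\asymp n^{1-a}$ in the direction $\omega_Q$ of its center, and width $\asymp N$. A disc of radius $N$ meets boundedly many $Q\in\mathcal Q_j$.
2. The spectrum of $\phi_{Q,k}$ lies in $Q\cup-Q$.
3. With $|x|_Q=n^{1-a}|x\cdot\omega_Q|+N|x\cdot\omega_Q^\perp|$, we have for every $M$
$$|\phi_{Q,k}(x)|\le C_M\,n^{3/4-a/2}(1+|x-x_{Q,k}|_Q)^{-M}.$$
For each $Q$, every $|\cdot|_Q$-ball of radius one contains boundedly many centers $x_{Q,k}$.

Curvelets [2] and smooth band-limited Parseval shearlets [8] have type $0$. To obtain type $a$, take a smooth polar partition of unity by squares, with about $n^a$ rings and $N$ sectors in each dyadic annulus. Multiply each window by the orthonormal Fourier basis of a rectangle $Q$ containing its support. Parseval's identity gives the frame property, and integration by parts gives property 3. Type $1/2$ is a polar version of wave atoms.

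Comparing areas shows that
$$\#\{Q\in\mathcal Q_j:\ \omega_Q\text{ lies in a given arc of length }L/N\}\lesssim Ln^a,\qquad L\ge1.\tag{2}$$
We will see that type $a$ implies gain $g=1/4-a/2$.

### 1.5 Outline

Section 2 proves necessary conditions for arbitrary Parseval frames (Theorems 1 and 2). Section 3 shows that they are sharp for Schwartz kernels (Theorem 3), and rules out all weights for curvelets and shearlets (Theorem 4). For $\lambda_j=2^{\alpha j}$ the results are as follows.

| Second frame | Unsampled data | Sampled data |
|---|---|---|
| Any Parseval frame of gain $g$ | not considered | $g-\frac12\le\alpha\le-g$ is necessary |
| Type $a>0$, with $g=\frac14-\frac a2$ | $g-\frac12<\alpha<g$ suffices | $g-\frac12<\alpha<-g$ suffices for Schwartz $\kappa$ |
| Curvelets and shearlets | $-\frac14<\alpha<\frac14$ suffices | no weight works |

Throughout, $j$ is large and implied constants are independent of $j$. A quantity is *negligible* if it is $O(n^{-M})$ for every $M$. We write $D=n^{\varepsilon_0}$, where $\varepsilon_0>0$ is fixed and as small as needed.

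## 2. General Limits of Component Separation

We begin with four basic facts. All derivatives of $\hat\kappa$ are $O(\langle\xi_1\rangle^{-1}\langle\xi_2\rangle^{-1})$. Hence $\sum_m\langle m\rangle^{-1/2}\|b_m\|_{C^M}<\infty$ for every $M$. The Fourier transform of $|x|^{-3/2}$ is $c_0|\xi|^{-1/2}$, so (1) gives
$$|\tilde{\mathcal P}_j(x)|\le C_M\,n^{3/2}\sum_i\langle n(x-x_i)\rangle^{-M}.\tag{3}$$

Also $\|\tilde{\mathcal C}_j\|_{L^1}\lesssim1$, directly from the definition. Any $v$ with spectrum in $\{|\xi|\asymp n\}$ satisfies $\|\Psi^Tv\|_1\lesssim n\|v\|_{L^1}$. Comparison with the feasible pair $(\tilde f_j,0)$ therefore yields
$$\lambda_j\|\Phi^TS_j\|_1\lesssim n.\tag{4}$$

For a single point $x_1$, formula (1) gives
$$\langle\tilde{\mathcal P}_j,\psi_{j,k}\rangle=N\,H(nx_1-k),\qquad H(y)=c_0\sum_m\int\frac{b_m(\eta)\overline{\hat\psi(\eta)}}{|\eta+qm|^{1/2}}\,\mathrm e\big(-y\cdot(\eta+qm)\big)\,d\eta.\tag{5}$$
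The sets $\operatorname{supp}F+qm$ are disjoint. Thus $H$ is the Fourier transform of a nonzero integrable function, so it is continuous and not identically zero.

Finally, let $\Lambda$ be a finite set of indices $k$ with $\langle W_j,\psi_{j,k}\rangle\ne0$, and put $T=\sum_{k\in\Lambda}\operatorname{sgn}\langle W_j,\psi_{j,k}\rangle\,\psi_{j,k}$. Comparison with $(W_j-tT,\,S_j+tT)$ for small $t>0$ gives
$$\#\Lambda\le\lambda_j\|\Phi^TT\|_1.\tag{6}$$

### 2.1 Aliases as Superpositions of Circles

Let $\sigma_{z,r}$ be the uniform probability measure on the circle with center $z$ and radius $r$, and put $\sigma=\sigma_{0,1}$. Then
$$\hat\sigma(\xi)=J_0(2\pi|\xi|)=\pi^{-1}|\xi|^{-1/2}\cos(2\pi|\xi|-\pi/4)+O(|\xi|^{-3/2}).\tag{7}$$
Define
$$A_*=\frac1{2\pi^2}\sum_{m\ne0}\int\frac{|b_m(\eta)|^2}{|\eta+qm|}\,d\eta>0 .$$
The computation in part (a) below shows that the aliases of a unit circle have total energy $(A_*+o(1))n$. For square pixels, $A_*\asymp q^{-3}$ as $q\to\infty$.

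We first show, by filtered backprojection, that almost all of this aliased part is a superposition of unsampled circles with a controlled density.

**Lemma 1.** *There are numbers $A>0$ arbitrarily close to $A_*$, and for each of them functions $Z_y=Z_{y,j}$, $y\in\mathbb R^2$, with the following properties. They hold uniformly in $y$ and in $\phi\in L^2$.*

*(a) For $\mathcal C=\sigma_{y,1}$, we have $\langle\tilde{\mathcal C}_j,Z_y\rangle=(A+o(1))n$ and $\|Z_y\|_2^2\le(A+o(1))n$.*

*(b) $\displaystyle\int|\langle Z_y,\phi\rangle|^2dy\lesssim n^{-1}\|\phi\|_2^2$.*

*(c) $\displaystyle|\langle Z_y,\phi\rangle|\lesssim n\int_1^2\!\!\int\langle z-y\rangle^{-3}\,|\langle F_j*\sigma_{z,r},\phi\rangle|\,dz\,dr$.*

*Proof.* Take a finite set $\mathcal M\subset\mathbb Z^2\setminus\{0\}$. Take $\chi\in C_c^\infty(\mathbb R^2)$ with $0\le\chi\le1$, vanishing near the lines $\mathbb Rm$, $m\in\mathcal M$. Suitable choices make
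$$A=\frac1{2\pi^2}\sum_{m\in\mathcal M}\int\frac{\chi\,|b_m|^2}{|\eta+qm|}\,d\eta$$
arbitrarily close to $A_*$. By (7),
$$p(\xi):=2\pi^2|\xi|\int_1^2\hat\sigma(r\xi)^2\,r\,dr=1+O(1/|\xi|).$$
Define
$$\hat Z_y(\xi)=p(\xi)\sum_{m\in\mathcal M}(\chi b_m)(\xi/n)\,\hat\sigma(\xi+qnm)\,\mathrm e\big(-y\cdot(\xi+qnm)\big).$$

(a) The phases $|\eta+ql|\pm|\eta+qm|$ have nonzero gradient off a line, except for the difference with $l=m$. By (7) and the Riemann-Lebesgue lemma,
$$n\,\hat\sigma\big(n(\eta+ql)\big)\,\hat\sigma\big(n(\eta+qm)\big)\ \longrightarrow\ \frac{\delta_{lm}}{2\pi^2|\eta+qm|}$$
weakly on $\operatorname{supp}F$. The left side is $O(\langle l\rangle^{-1/2})$. Expand both inner products and apply dominated convergence to the sum over $l$. The center $y$ enters each term only through a unimodular constant. Since $\chi^2\le\chi$, (a) follows.

(b) Apply Plancherel's theorem in $y$ to each of the finitely many terms, and use $|\hat\sigma(\xi+qnm)|^2\lesssim1/n$.

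(c) We have $Z_y=\int_1^2\!\int K_{y,r}(z)\,(F_j*\sigma_{z,r})\,dz\,r\,dr$, where
$$\hat K_{y,r}(\xi)=2\pi^2|\xi|\,\chi(\xi/n)\,\hat\sigma(r\xi)\sum_{m\in\mathcal M}\hat\kappa(h\xi+m)\,\hat\sigma(\xi+qnm)\,\mathrm e\big(-y\cdot(\xi+qnm)\big).$$
Insert (7) and substitute $\xi=n\eta$. Up to an error $O(n)$, $K_{y,r}(z)$ is a finite sum of terms
$$n^2\int\Xi(\eta)\,\mathrm e\big(n[(z-y)\cdot\eta\pm r|\eta|\pm|\eta+qm|]\big)\,d\eta,$$
with uniformly smooth amplitudes $\Xi$ supported in $\operatorname{supp}\chi$.

The Hessian determinant of the phase has modulus
$$\frac{r\sin^2\angle(\eta,\eta+qm)}{|\eta|\,|\eta+qm|},$$
which is bounded below on $\operatorname{supp}\chi$. A two-dimensional oscillatory integral with nonsingular Hessian is $O(1/n)$, uniformly in the linear part of the phase [17, Ch. VIII]. Hence $|K_{y,r}|\lesssim n$.

Moreover, $K_{y,r}$ is a finite sum of convolutions of functions $n^3\Xi_m(n\cdot)$, with $\Xi_m$ fixed and Schwartz, against measures of total variation at most one supported in $\{|z-y|\le3\}$. Thus $|K_{y,r}(z)|\lesssim|z-y|^{-3}$ for $|z-y|\ge4$. This proves (c). ∎

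If a frame represents unsampled circles cheaply, part (c) allows only few of its elements to correlate strongly with any $Z_y$. By part (b), these few elements miss most of the functions $Z_y$.

**Theorem 1.** ALIASED ENERGY IS ASSIGNED TO THE POINTS. *Let $\Phi$ be any Parseval frame, and suppose that*
$$\|\Phi^T(F_j*\sigma_{z,r})\|_1\le n/G_j\qquad\text{for all }z\in\mathbb R^2,\ 1\le r\le2 .$$
*Let $\mathcal J$ be an infinite set of scales with $\sum_{j\in\mathcal J}(\lambda_jG_j)^{-1/4}<\infty$. Then for almost every $y$, for $\mathcal C=\sigma_{y,1}$ and every $\mathcal P$,*
$$\liminf_{j\in\mathcal J}E_j^2\ge A_* .$$
*In particular, (SEP) can separate sampled data only if $\lambda_jG_j$ is bounded.*

*Proof.* Restrict $y$ to a unit square, and fix $A$ as in Lemma 1. Put $L=(\lambda_jG_j)^{1/2}$ and $m_\phi=\sup_y|\langle Z_y,\phi\rangle|$. By (c),
$$\sum_{\phi\in\Phi}m_\phi\lesssim n^2/G_j.$$
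So the set $I=\{\phi:m_\phi>L/G_j\}$ has $O(n^2/L)$ elements.

Elements of a Parseval frame have norm at most one. By (b),
$$\int\sum_{\phi\in I}|\langle Z_y,\phi\rangle|^2dy\lesssim n/L .$$
The integrand is therefore at most $nL^{-1/2}$ outside a set of measure $O(L^{-1/2})$. By the Borel-Cantelli lemma, almost every $y$ avoids these sets for all large $j\in\mathcal J$.

Take such a $y$. Formulas (1) and (7) give $\|\tilde{\mathcal C}_j\|_2\lesssim N$, so $\|S_j\|_2\lesssim(1+E_j)N$. Split Parseval's identity at $I$ and use (4):
$$|\langle S_j,Z_y\rangle|\le\frac L{G_j}\|\Phi^TS_j\|_1+NL^{-1/4}\|S_j\|_2\lesssim\frac nL+\frac{(1+E_j)\,n}{L^{1/4}} .$$
Since $\|\tilde{\mathcal C}_j-S_j\|_2=NE_j$, part (a) now gives
$$A-o(1)\le E_j\sqrt{A+o(1)}+o(1)(1+E_j).$$
Hence $\liminf E_j^2\ge A$. Let $A\to A_*$ along a sequence. The last assertion follows because an unbounded sequence $\lambda_jG_j$ admits a suitable set $\mathcal J$. ∎

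Thus the unweighted problem fails on sampled data for every Parseval frame whose $\ell_1$ norm on these unsampled circles is uniformly $o(n)$, the wavelet bound being $O(n)$.

### 2.2 Points and Random Curves

To exclude small weights, we show that a frame which represents curves cheaply must also represent points fairly cheaply. The signed bumps used below are the hypercube construction familiar from lower bounds for edge models [5]. We place them on a curve whose curvature is random at all scales.

**Proposition 1.** *There is a constant $B$ such that, for every $\varepsilon>0$, every Parseval frame $\Phi$ and every disc $\mathbb D$ of radius $2$,*
$$\int_{\mathbb D}\|\Phi^TF_j(\cdot-x)\|_1\,dx\le C_\varepsilon\,n^{1/2+\varepsilon}\sup_{\tau\in\Gamma_B}\|\Phi^T\mathcal C_j\|_1 .$$

*Proof.* By translation, let $\mathbb D$ be centered at the origin. Put $w(z)=\langle z\rangle^{-3}$. We construct a random curve $\tau\in\Gamma_B$ such that
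$$\int_{\mathbb D}|\varphi|\ \lesssim\ j^{3/2}DN\int w(z)\,\mathbb E\Big|\int_0^1\varphi(z+\tau(t))\,dt\Big|\,dz\tag{8}$$
for all $\varphi\in L^2$ with spectrum in $n\operatorname{supp}F$. Taking $\varphi=F_j*\phi$ and summing over $\phi\in\Phi$ then proves the proposition.

Split $\varphi$ into eight angular pieces by smooth Fourier multipliers. Their kernels $K$ satisfy $w*|K|\lesssim w$, so they increase the right side of (8) by at most a constant factor. We may mix rotated copies of the random curve. It therefore suffices to treat spectra in a sector
$$|\xi_1|\le\xi_2,\qquad n/C_0\le\xi_2\le C_0n .$$

*Step 1: A reproducing formula.* Fix a nonzero $\beta\in C_c^\infty(-\frac14,\frac14)$ with $0\le\beta\le1/(2\pi C_0)$. For a position $x$ and a slope $s$, put
$$d(x,s)=\sum_\pm\pm\int\varphi\Big(x+\Big(\frac tN,\ \frac{st}N\pm\frac{\beta(t)}n\Big)\Big)dt .$$
Its Fourier transform in $x$ is $\hat\varphi(\xi)\,\vartheta(\zeta_s(\xi))$, where
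$$\zeta_s(\xi)=\Big(\frac{\xi_1+s\xi_2}N,\frac{\xi_2}n\Big),\qquad \vartheta(\zeta)=2i\int\mathrm e(\zeta_1t)\sin\big(2\pi\zeta_2\beta(t)\big)\,dt .$$

On $(-1,1)\times(0,2C_0)$ the function $\vartheta/(2i)$ has positive real part. We can thus choose a smooth $\Theta$, compactly supported in this rectangle, with
$$\int\vartheta\,\Theta\,d\zeta_1=\zeta_2\qquad\text{for }1/C_0\le\zeta_2\le C_0.$$
Then $N\int_{-2}^2(\vartheta\Theta)(\zeta_s(\xi))\,ds=1$ on the sector. Equivalently,
$$\varphi=N\int_{-2}^2d(\cdot,s)*\theta_s\,ds,\qquad\theta_s(x)=Nn\,\check\Theta\big(Nx_1,\,n(x_2-sx_1)\big).$$

Choose $Y$ supported in $\mathbb D$ with $|Y|\le1$ and $\int Y\varphi=\int_{\mathbb D}|\varphi|$. Put
$$u(x,s)=\int Y(x')\,\theta_s(x'-x)\,dx',\qquad u^+=|u|+1/n.$$
Then $|u|\lesssim1$. The decay of $\theta_s$ also gives $|u|\lesssim w\,u^+$ for $|s|\le2$. Therefore
$$\int_{\mathbb D}|\varphi|\lesssim N\int_{-2}^2\!\int w(x)\,|d(x,s)|\,u^+(x,s)\,dx\,ds.\tag{9}$$

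We also need the following estimate, valid for any $Y\in L^2$ and any fixed first coordinate $x_1$:
$$\iint|u(x,s)|^2\,dx_2\,ds\lesssim\|Y\|_2^2.\tag{10}$$
Indeed, apply Plancherel's theorem in $x_2$ and Cauchy-Schwarz in $\xi_1$, which ranges over an interval of length $2N$. This gives
$$\int|u|^2dx_2\le2N\int|\hat Y(-\xi)|^2|\Theta(\zeta_s(\xi))|^2d\xi.$$
Now (10) follows from $\int|\Theta(\zeta_s(\xi))|^2ds\lesssim1/N$.

*Step 2: The random curve.* Let the variables $c_{i,l}$ be independent and uniform on $[-1,1]$. Put $N_0=\lfloor N\rfloor$ and
$$c_\nu=\frac1j\sum_{i=0}^{j-1}c_{i,\lfloor\nu/2^i\rfloor},\qquad0\le\nu<N_0 .$$
Fix an even $\rho\in C_c^\infty(-\frac14,\frac14)$ with $\rho\ge0$ and integral one. Let $s^0$ be independent of these variables and uniform on $[-3,3]$. Define $\gamma$ by
$$\gamma(0)=0,\qquad\gamma'(0)=s^0,\qquad\gamma''(t)=\sum_\nu c_\nu\,\rho(Nt-\nu-\tfrac12).$$

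The function $\gamma$ is affine on each interval $|Nt-\nu|\le\frac14$. For $0\le\nu\le N_0$, set $x^\nu=z+(\nu/N,\gamma(\nu/N))$ and $s^\nu=\gamma'(\nu/N)$. These satisfy
$$s^{\nu+1}=s^\nu+\frac{c_\nu}N,\qquad x^{\nu+1}=x^\nu+\frac1N\Big(1,\frac{s^\nu+s^{\nu+1}}2\Big).\tag{11}$$

Take further independent random signs $r_\nu$. On $[0,\frac12]$, let $\tau$ traverse the graph of
$$\gamma(t)+n^{-1}\sum_{\nu=0}^{N_0}r_\nu\,\beta(Nt-\nu),\qquad-1\le t\le2,$$
at constant horizontal speed. This graph has bounded $C^2$ norm and is affine near its ends. We close it up, independently of the signs, to a curve in $\Gamma_B$ with $B$ fixed. Then
$$\int_0^1\varphi(z+\tau(t))\,dt=X+\frac1{12N}\sum_\nu r_\nu\,d(x^\nu,s^\nu),$$
where $X$ does not depend on the signs. Symmetry and Khintchine's inequality give
$$\mathbb E\Big(\sum_\nu|d(x^\nu,s^\nu)|^2\Big)^{1/2}\lesssim N\,\mathbb E\Big|\int_0^1\varphi(z+\tau(t))\,dt\Big|.\tag{12}$$

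*Step 3: A square sum along the curve.* Put $U=\sum_\mu u^+(x^\mu,s^\mu)^2$. Prescribe $(x^\nu,s^\nu)=(x,s)$ for one index $\nu$, and run (11) forwards and backwards with the random coefficients. We claim that
$$\mathbb E\,U\lesssim j^3D^2,\qquad\text{uniformly in }\nu,x,s.\tag{13}$$

Let $k=|\mu-\nu|$. Terms with $k<8$ are bounded. For $k\ge8$, the coordinate $x_1^\mu$ is deterministic, and (11) gives
$$|s^\mu-s|\le k/N,\qquad|x_2^\mu-x_2-s(x_1^\mu-x_1)|\le k^2/n .$$
By the decay of $\theta_{s^\mu}$, the value $u(x^\mu,s^\mu)$ changes negligibly if $Y$ is restricted to the deterministic parallelogram
$$|x_1'-x_1^\mu|\le D/N,\qquad|x_2'-x_2-s(x_1'-x_1)|\le3Dk^2/n .$$
Its area is $O(D^2k^2/N^3)$.

Choose $i$ with $k/8<2^i\le k/4$. The steps between $\nu$ and $\mu$ include two adjacent complete dyadic blocks of length $2^i$. Condition on all variables except the two, $c_{i,l}$ and $c_{i,l+1}$, belonging to these blocks. By (11), the pair $(x_2^\mu,s^\mu)$ is an affine function of these two variables, with determinant of modulus $2^{3i}/(j^2N^3)$. Its density is therefore $O(j^2N^3/k^3)$.

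Applying (10) to the restricted $Y$, we obtain
$$\mathbb E\,u^+(x^\mu,s^\mu)^2\lesssim\frac{j^2N^3}{k^3}\cdot\frac{D^2k^2}{N^3}=\frac{j^2D^2}k .$$
Summation over $\mu$ proves (13).

*Step 4: Conclusion.* By Markov's inequality there is $U_0\asymp j^3D^2$ such that $U\le U_0$ with probability at least $1/2$, whatever $\nu,x,s$ are prescribed.

For fixed coefficients, the map $(z,s^0)\mapsto(x^\nu,s^\nu)$ preserves Lebesgue measure. It satisfies $|x^\nu-z|\lesssim1$ and $|s^\nu-s^0|\le1$. So for each $\nu$ the double integral in (9) is at most a constant times
$$\int w(z)\,\mathbb E\big[\,|d(x^\nu,s^\nu)|\,u^+(x^\nu,s^\nu)\,\mathbf 1_{U\le U_0}\big]\,dz .$$
Sum over the $N_0+1\ge N$ values of $\nu$ and apply Cauchy-Schwarz:
$$\int_{\mathbb D}|\varphi|\lesssim U_0^{1/2}\int w(z)\,\mathbb E\Big(\sum_\nu|d(x^\nu,s^\nu)|^2\Big)^{1/2}dz .$$
Together with (12), this is (8). ∎

### 2.3 The Window of Admissible Weights

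We now combine the two obstructions.

**Theorem 2.** NECESSARY CONDITIONS FOR AN ARBITRARY FRAME. *Let $\Phi$ be a Parseval frame of gain $g$. If (SEP) separates sampled data, then*
$$g-\frac12\ \le\ \liminf_{j\to\infty}\frac{\log_2\lambda_j}j\ \le\ \limsup_{j\to\infty}\frac{\log_2\lambda_j}j\ \le\ -g .$$

*Proof.* The upper bound follows from Theorem 1 with $G_j=c_\varepsilon n^{g-\varepsilon}$.

For the lower bound, suppose that $\lambda_j\le n^{g-1/2-\varepsilon}$ for infinitely many $j$. Write
$$\psi_{j,k}=\sum_{|i-j|\le C}\int(F_i*\psi_{j,k})(x)\,F_i(\cdot-x)\,dx .$$
The average of $|F_i*\psi_{j,k}(x)|$ over $k\in\{0,\dots,n-1\}^2$ is $O(n^{-1}\langle x\rangle^{-3})$. By Proposition 1, the average of $\|\Phi^T\psi_{j,k}\|_1$ over these $k$ is $O(n^{1/2-g+\varepsilon/2})$.

At the chosen scales, all but $o(n^2)$ of these indices therefore satisfy $\lambda_j\|\Phi^T\psi_{j,k}\|_1<1$. For such an index, (6) forces $\langle W_j,\psi_{j,k}\rangle=0$, whatever the data.

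Choose a disc $V$ of diameter less than one on which $|H|\ge c>0$, and let $\mathcal P$ consist of one point $x_1$. By (5), $E_j\ge c$ whenever $nx_1\in V+k$ for one of those indices $k$. Such points $x_1$ form a subset of a fixed bounded set, of measure $(1-o(1))|V|$. Hence a set of positions $x_1$ of positive measure has $E_j\ge c$ infinitely often. This contradicts separation. ∎

## 3. Geometric Separation of Sampled Points and Curves

In this section $Q$ runs over the boundedly many scales adjacent to $j$. Frame elements at other scales are orthogonal to the functions being analyzed.

### 3.1 Wavelet-Wave Packet Dictionaries

Take a smooth partition of unity $(\rho_\nu)$ on $\mathbb R/\mathbb Z$ with $O(N)$ members. Let $\rho_\nu$ be supported within $O(1/N)$ of $t_\nu$, where the $t_\nu$ are equally spaced, and let $\rho_\nu^{(M)}=O(N^M)$. Put
$$\mu_\nu=\int\rho_\nu(t)\,\delta_{\tau(t)}\,dt,\qquad v_\nu=\tau'(t_\nu).$$
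The following count is a variant of the standard one for curvelets [2].

**Lemma 2.** *A frame of type $a$ has gain $1/4-a/2$.*

*Proof.* Let $\tau\in\Gamma_B$. On $\operatorname{supp}\rho_\nu$ we have $|\tau(t)-\tau(t')|\ge|t-t'|/2$. Hence any function $p$ supported there with $|p|\le1$ satisfies
$$\int F(\xi/n)^2\Big|\int p(t)\,\mathrm e(-\xi\cdot\tau(t))\,dt\Big|^2d\xi\lesssim n^2\iint_{(\operatorname{supp}\rho_\nu)^2}\langle n(t-t')\rangle^{-2}dt\,dt'\lesssim N .$$
Integration by parts gives
$$(\xi\cdot v_\nu)\,\hat\mu_\nu(\xi)=\int\Big(\rho_\nu\,\xi\cdot(v_\nu-\tau')+\frac{\rho_\nu'}{2\pi i}\Big)\mathrm e(-\xi\cdot\tau)\,dt .$$
Since $|v_\nu-\tau'|\lesssim1/N$ and $|\rho_\nu'|\lesssim N$, it follows that
$$\int F(\xi/n)^2\,\langle\xi\cdot v_\nu/N\rangle^2\,|\hat\mu_\nu(\xi)|^2d\xi\lesssim N .$$

For dyadic $1\le L\lesssim N$, consider the rectangles with $\langle N\omega_Q\cdot v_\nu\rangle\asymp L$. By (2) there are $O(Ln^a)$ of them. On them $\langle\xi\cdot v_\nu/N\rangle\asymp L$. Bessel's inequality therefore bounds the squared $\ell_2$ norm of the corresponding coefficients of $F_j*\mu_\nu$ by $O(N/L^2)$.

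The arc has extent $O(L/n)$ along $\omega_Q$ and $O(1/N)$ across it. For each $Q$, only $O(D^2L)$ centers lie within $|\cdot|_Q$-distance $D$ of the arc. The remaining coefficients have negligible sum, because $F_j*\phi_{Q,k}$ obeys the same decay bound as $\phi_{Q,k}$.

By Cauchy-Schwarz, this block has $\ell_1$ norm $O(Dn^{1/4+a/2})$. Summing over $L$ and $\nu$ gives $\|\Phi^T\mathcal C_j\|_1\lesssim jDn^{3/4+a/2}$. ∎

We next show that these frames attain the whole interior of the window in Theorem 2. The argument is the cluster coherence method of [6, 7], applied to clusters which include the aliases.

**Theorem 3.** ASYMPTOTIC SEPARATION OF SAMPLED DATA. *Let $\kappa$ be Schwartz, let $0\le g<1/4$, and let $\Phi$ have type $a=1/2-2g$, so that it has gain $g$. If $\lambda_j=2^{\alpha j}$ with*
$$g-\tfrac12<\alpha<-g,$$
*then $E_j=O(2^{-Mj})$ for every $M$ and all $\mathcal P,\mathcal C$.*

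*For unsampled data the same conclusion holds for $0\le g\le1/4$ and $g-\frac12<\alpha<g$.*

*Proof.* Given clusters $\mathcal S_1\subset\Psi$ and $\mathcal S_2\subset\Phi$, define the cluster coherences
$$\mathfrak m_1=\sup_{\phi\in\Phi}\sum_{\psi'\in\mathcal S_1}|\langle\psi',\phi\rangle|,\qquad\mathfrak m_2=\sup_{\psi'\in\Psi}\sum_{\phi\in\mathcal S_2}|\langle\psi',\phi\rangle|,$$
and the tail
$$\delta=\|\mathbf 1_{\mathcal S_1^c}\Psi^T\tilde{\mathcal P}_j\|_1+\lambda_j\|\mathbf 1_{\mathcal S_2^c}\Phi^T\tilde{\mathcal C}_j\|_1 .$$
Let $\Delta=W_j-\tilde{\mathcal P}_j=\tilde{\mathcal C}_j-S_j$ and $\mathcal T=\|\Psi^T\Delta\|_1+\lambda_j\|\Phi^T\Delta\|_1<\infty$. We use minimality and the triangle inequality, and then expand $\Delta$ in the opposite frame:
$$\mathcal T\le2\|\mathbf 1_{\mathcal S_1}\Psi^T\Delta\|_1+2\lambda_j\|\mathbf 1_{\mathcal S_2}\Phi^T\Delta\|_1+2\delta\le2\max(\mathfrak m_1/\lambda_j,\ \lambda_j\mathfrak m_2)\,\mathcal T+2\delta .$$
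Since $\|\Delta\|_2\le\mathcal T$, it suffices to make $\delta$ negligible and the maximum tend to zero.

*The wavelet cluster.* Let $\mathcal S_1$ consist of the wavelets at scales adjacent to $j$ centered within $D/n$ of some $x_i$. By (3), its tail is negligible. It has $O(D^2)$ elements, each with $L^1$ norm $O(1/n)$. The frame elements they meet are bounded by $Cn^{3/4-a/2}=Cn^{g+1/2}$. Thus
$$\mathfrak m_1\lesssim D^2n^{g-1/2}.$$

*The wave packet cluster.* By (1), $\tilde{\mathcal C}_j=\sum_{\nu,m}C_{\nu,m}$, where $\hat C_{\nu,m}(\xi)=b_m(\xi/n)\,\hat\mu_\nu(\xi+qnm)$. Define the strips
$$\Sigma_{\nu,m}=\{\xi\in n\operatorname{supp}F:\ |(\xi+qnm)\cdot v_\nu|\le D^2N\}.$$
Put $\phi_{Q,k}$ in $\mathcal S_2$ if, for some $\nu$ and some $|m|\le D$,
$$|x_{Q,k}-\tau(t_\nu)|\le D/N\qquad\text{and}\qquad(Q\cup-Q)\cap\Sigma_{\nu,m}\ne\emptyset .$$

Since $\kappa$ is Schwartz,
$$|C_{\nu,m}(x)|\le C_M\,n^2\langle m\rangle^{-M}\langle N(x-\tau(t_\nu))\rangle^{-M}.$$
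Hence the terms with $|m|>D$ or $|x_{Q,k}-\tau(t_\nu)|>D/N$ contribute negligibly to $\delta$. Only polynomially many other terms remain.

Let $|m|\le D$, and let $\xi\in n\operatorname{supp}F$ lie outside $\Sigma_{\nu,m}$. The phase $t\mapsto(\xi+qnm)\cdot\tau(t_\nu+t/N)$ then has first derivative of modulus at least $D^2/2$ for $|t|\lesssim1$, and higher derivatives $O(D)$. Repeated integration by parts shows that $\hat C_{\nu,m}(\xi)$ is negligible. Therefore $\delta$ is negligible.

To estimate $\mathfrak m_2$, note that $\mathfrak m_2\lesssim n^{-1}\sup_x\sum_{\phi\in\mathcal S_2}|\phi(x)|$. Fix $x$. Elements centered farther than $D/N$ from $x$ contribute negligibly. The others arise from $O(D)$ values of $\nu$ and $O(D^2)$ values of $m$.

Each strip is covered by $O(D^2N)$ discs of radius $N$, so it meets $O(D^2N)$ of the sets $Q\cup-Q$. For each $Q$ we have $\sum_k|\phi_{Q,k}(x)|\lesssim n^{g+1/2}$. Consequently
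$$\mathfrak m_2\lesssim D^5n^g.$$
For $\varepsilon_0$ small, both $\mathfrak m_1/\lambda_j$ and $\lambda_j\mathfrak m_2$ tend to zero.

For unsampled data only $m=0$ occurs, with $b_0=F$. The axis of each strip then passes through the origin, so by (2) the strip meets only $O(D^2n^a)$ rectangles. This gives $\mathfrak m_2\lesssim D^3n^{-g}$ and the wider range of $\alpha$. ∎

### 3.2 Wavelet-Curvelet and Wavelet-Shearlet Dictionaries

For $g=1/4$, Theorem 2 leaves open the weights $\lambda_j=n^{-1/4+o(1)}$. To exclude them for curvelets and shearlets, we need estimates without factors $n^\varepsilon$.

**Lemma 3.** *Let $\Phi$ have type $0$.*

*(a) $\|\Phi^T(F_j*\sigma_{z,r})\|_1\lesssim n^{3/4}$, uniformly in $z$ and $1\le r\le2$.*

*(b) Let $\Lambda\subset\mathbb Z^2$ lie in a disc of radius $R$, where $1\le R\le N$. Let $T=\sum_{k\in\Lambda}t_k\psi_{j,k}$ with $|t_k|=1$. Then $\|\Phi^TT\|_1\le Cn^{1/4}(R\,\#\Lambda)^{1/2}$, with $C$ independent of $R$ and $\Lambda$.*

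*Proof.* Put $\chi_Q(\xi)=\chi(R\,\xi\cdot\omega_Q^\perp/n)$, where $\chi\in C_c^\infty(\mathbb R)$ equals one on a large fixed interval. Then $\chi_Q=1$ on $Q\cup-Q$. For $v$ with spectrum in $\{|\xi|\asymp n\}$, define $\hat v_Q=\chi_Q\hat v$. Definition 2 gives
$$\|\Phi^Tv\|_1\lesssim n^{3/4}\sum_Q\|v_Q\|_{L^1},\tag{14}$$
a sum of $O(N)$ terms.

(a) Take $R=N$, which gives the decomposition of Seeger, Sogge and Stein [15]. We have $\hat\sigma(r\xi)=\sum_\pm\mathrm e(\pm r|\xi|)\,A_\pm(r\xi)$ with symbols $A_\pm$ of order $-1/2$. On the support of $F(\xi/n)\chi_Q(\xi)$, the function $|\xi|-|\xi\cdot\omega_Q|$ has bounded derivatives in the coordinates $(\xi\cdot\omega_Q/n,\ \xi\cdot\omega_Q^\perp/N)$.

For $v=F_j*\sigma_{z,r}$, the function $\hat v_Q$ is therefore $n^{-1/2}$ times a sum of four modulated bumps, uniformly smooth in these coordinates. So $\|v_Q\|_{L^1}\lesssim n^{-1/2}$, and (14) gives (a).

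(b) Let $y$ be the center of the disc, and put $\varrho(x)=1+|nx-y|^2/R^2$. For $k\in\Lambda$ we have $\varrho|\psi_{j,k}|\lesssim n\langle nx-k\rangle^{-3}$, so $\|\varrho T\|_2^2\lesssim\#\Lambda$.

By (2), each frequency of $T$ lies in the support of $O(N/R)$ of the functions $\chi_Q$. Their derivatives of order $M$ are $O((R/n)^M)$. Plancherel's theorem and the Leibniz rule give
$$\sum_Q\|\varrho T_Q\|_2^2\lesssim(N/R)\,\#\Lambda .$$
Also $\|T_Q\|_{L^1}\lesssim(R/n)\|\varrho T_Q\|_2$. By Cauchy-Schwarz, the right side of (14) is at most a constant times
$$n^{3/4}\cdot\frac Rn\cdot N^{1/2}\Big(\frac{N\,\#\Lambda}R\Big)^{1/2}=n^{1/4}(R\,\#\Lambda)^{1/2}.\qquad∎$$

At the critical weight, part (b) will allow $W_j$ only $O(R)$ nonzero coefficients in a disc of radius $R$. A sampled point can need more.

**Lemma 4.** *There is $y\in\mathbb R^2$ for which $R^{-1}\#\{k:|k-y|\le R,\ H(y-k)\ne0\}$ is unbounded as $R\to\infty$.*

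*Proof.* We use a consequence of the Cartwright-Levinson theorem [14, Lecture 17]. A nonzero entire function of exponential type at most $\theta$, bounded on $\mathbb R$, has at most $(2\theta/\pi+o(1))R$ zeros in $[-R,R]$. If $\theta<\pi$, it is therefore nonzero on a set of integers of lower density at least $1-\theta/\pi$.

Choose $y_0$ with $H(y_0)\ne0$. By (5), $H(y_0+l/q)=G(l)$ for $l\in\mathbb Z^2$, where
$$G(t)=\int\Xi(\eta)\,\mathrm e(-t\cdot\eta/q)\,d\eta$$
and $\Xi$ is integrable and supported in $\operatorname{supp}F$. Thus $G$ is bounded on $\mathbb R^2$, and it has exponential type at most some $\theta<\pi$ in each variable.

Applied to $G(0,\cdot)$, the quoted fact gives infinitely many integers $l_2$ with $G(0,l_2)\ne0$. Applied to each of the corresponding functions $G(\cdot,l_2)$, it gives
$$R^{-1}\#\{l:|l|\le R,\ G(l)\ne0\}\to\infty.$$
The set $y_0+q^{-1}\mathbb Z^2$ is a union of $q^2$ cosets of $\mathbb Z^2$, and one of them has the required property. ∎

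**Theorem 4.** FAILURE OF CURVELETS AND SHEARLETS FOR EVERY WEIGHT. *Let $\Phi$ have type $0$. More generally, let it be a Parseval frame whose cross-Grammian with a frame of type $0$ has bounded absolute row and column sums. Then for every sequence $(\lambda_j)$ there are a point and a unit circle for which*
$$\limsup_{j\to\infty}E_j>0 .$$
*For $\lambda_j=1$, we have $\liminf_jE_j^2\ge A_*$ for almost every unit circle and every $\mathcal P$.*

The condition on the cross-Grammian is the case $p=1$ of the criterion for sparsity equivalence in [6, 11].

*Proof.* The cross-Grammian is bounded on $\ell_1$, so both estimates of Lemma 3 hold for $\Phi$. By Lemma 3(a), Theorem 1 applies with $G_j=cn^{1/4}$. This proves the last assertion. It also proves the first one if $\lambda_jn^{1/4}$ is unbounded.

Suppose now that $\lambda_jn^{1/4}$ is bounded. By (6) and Lemma 3(b), there is a constant $C_1$ with the following property. For all data and all $1\le R\le N$, each disc of radius $R$ contains at most $C_1R$ indices $k$ with $\langle W_j,\psi_{j,k}\rangle\ne0$.

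By Lemma 4 and the continuity of $H$, we can choose $R\ge1$, a set $\Lambda$ of more than $C_1R$ indices in a disc of radius $R$, a small disc $V$, and $c>0$ such that
$$|H(y-k)|\ge c\qquad(y\in V,\ k\in\Lambda).$$

Suppose that $N\ge R$ and $nx_1\in V+k_0$ with $k_0\in\mathbb Z^2$. Some index in $\Lambda+k_0$ then has coefficient zero in $W_j$. By (5), its coefficient in $\tilde{\mathcal P}_j$ has modulus at least $cN$. Thus $E_j\ge c$.

For each $j$, the points $x_1\in[0,1]^2$ with $nx_1\in V+\mathbb Z^2$ form a set of measure $|V|$. Hence a set of positions $x_1$ of positive measure has $E_j\ge c$ infinitely often, whichever circle is added. ∎

## 4. Conclusion

We studied $\ell_1$ separation by Meyer wavelets and a second Parseval frame, for data sampled with a fixed oversampling factor. Sparsity on unsampled curves restricts the weight from both sides. Aliases are superpositions of circles, which forces $\lambda_j\le2^{(-g+o(1))j}$ for a frame of gain $g$. Points are controlled by random curves, which forces $\lambda_j\ge2^{(g-1/2-o(1))j}$.

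For Schwartz pixel kernels, wave packets attain every exponent strictly between these two. The interval has length $1/2-2g$, which is the exponent $a$ of their radial frequency resolution. Curvelets and shearlets have $a=0$, and for them separation fails with every weight.

The lower bounds hold for square pixels as well, but we have not proved the matching positive result for that kernel. We also leave open the endpoint weights for general frames, and oversampling factors that grow with the scale. Finally, our results concern (SEP) applied directly to the computed subbands. They do not rule out methods that model the sampling in the constraint.

## References

[1] G. S. Alberti, A. Felisi and I. Güleken, On the sample complexity of Fourier compressed sensing: wavelets versus shearlets, arXiv:2607.20020.

[2] E. J. Candès and D. L. Donoho, New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities, *Comm. Pure Appl. Math.* 57 (2004).

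[3] L. Demanet and L. Ying, Wave atoms and sparsity of oscillatory patterns, *Appl. Comput. Harmon. Anal.* 23 (2007).

[4] V. T. Do and A. Goeßmann, An asymptotic analysis of separating pointlike and $C^\beta$-curvelike singularities, arXiv:2107.01949.

[5] D. L. Donoho, Sparse components of images and optimal atomic decompositions, *Constr. Approx.* 17 (2001).

[6] D. L. Donoho and G. Kutyniok, Geometric separation using a wavelet-shearlet dictionary, *Proc. SampTA'09*, Marseille, 2009.

[7] D. L. Donoho and G. Kutyniok, Microlocal analysis of the geometric separation problem, *Comm. Pure Appl. Math.* 66 (2013).

[8] K. Guo and D. Labate, The construction of smooth Parseval frames of shearlets, *Math. Model. Nat. Phenom.* 8 (2013).

[9] K. Guo and D. Labate, Geometric separation of singularities using combined multiscale dictionaries, *J. Fourier Anal. Appl.* 21 (2015).

[10] G. Hennenfent and F. J. Herrmann, Simply denoise: wavefield reconstruction via jittered undersampling, *Geophysics* 73 (2008).

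[11] G. Kutyniok, Sparsity equivalence of anisotropic decompositions, arXiv:1101.3638.

[12] G. Kutyniok, Geometric separation by single-pass alternating thresholding, *Appl. Comput. Harmon. Anal.* 36 (2014).

[13] G. Kutyniok and W.-Q Lim, Image separation using wavelets and shearlets, arXiv:1101.0553.

[14] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

[15] A. Seeger, C. D. Sogge and E. M. Stein, Regularity properties of Fourier integral operators, *Ann. of Math.* 134 (1991).

[16] J.-L. Starck, M. Elad and D. L. Donoho, Image decomposition via the combination of sparse representations and a variational approach, *IEEE Trans. Image Process.* 14 (2005).

[17] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.
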